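# A Phase Transition in the Complexity of Enhanced SDR Based Branch-and-Bound for MIMO Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Liu, and Zhou introduced ECSDR-BB, a branch-and-bound algorithm built on an enhanced semidefinite relaxation (SDR). In their experiments it beats the sphere decoder on square or very noisy multi-input multi-output (MIMO) channels. We determine how many nodes $N$ it needs for $M$-PSK detection on an $m\times n$ Gaussian channel as $n$ and the normalized signal-to-noise ratio (SNR) $\rho$ grow. The answer changes abruptly when the fraction of excess antennas $\gamma=1-n/m$ crosses $\gamma_c=2\sqrt{\cos(\pi/M)}\,(\pi\rho)^{-1/4}$. Below $\gamma_c$, $\log N$ has order $n\log\rho/\rho$. Above it, $\log N=n\exp(-(1+o(1))a^2\rho)+O(\log n)$, where $2a=\gamma+\sqrt{\gamma^2-\gamma_c^2}$. Both laws hold for every coordinate branching rule. Branching into arbitrary convex sets saves at most a factor of order $\log\rho$ in the first law and leaves the second unchanged. On both sides of the transition, and also at low SNR, $\log N$ is a vanishing fraction of its counterpart for the sphere decoder.

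## I. Introduction

We study the cost of solving the maximum likelihood detection problem

$$
\nu^*=\min_{x\in\mathcal S^n}\ F(x):=\|Hx-r\|^2, \tag{ML}
$$

where

- $\mathcal S$ is the set of $M$-th roots of unity, and $M\ge3$ is fixed;
- $H\in\mathbb C^{m\times n}$, with $m\ge n$, has independent $\mathcal{CN}(0,1/m)$ entries; and
- $r=Hx^*+v$, where $x^*\in\mathcal S^n$ is fixed and $v\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $H$.

The classical exact method for (ML) is the sphere decoder (SD). Its expected complexity was studied in [2] and shown in [3] to be exponential at every fixed SNR. Stronger pruning bounds, some inspired by semidefinite programming, were proposed in [4]. The ECSDR-BB algorithm [1] prunes with a relaxation, called (ECSDR), that combines a semidefinite constraint with the convex hull of the constellation. The simulations in [1] favor it over SD when $m=n$ or the SNR is low. However, the iteration bound proved there equals $M^n$ for (ML), the cost of exhaustive search.

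Other analyses of (ECSDR) concern the root node. A sufficient condition for tightness is given in [5], and a necessary and sufficient one in [6]. They do not say how much branching is needed when tightness fails. For binary symbols, the transmitted vector can be recovered in polynomial time at logarithmic SNR [7], even at the ML threshold [8]. Recovery differs from the task of branch-and-bound, which must also prove that its output is optimal. Tree sizes have been bounded for random integer linear programs with few constraints [9], [10], but we know of no such result for an SDR based detector.

We therefore ask how large the ECSDR-BB tree is on a typical channel, and whether better branching could shrink it. There are three contributions.

- *Matching Bounds and a Sharp Threshold.* Theorem 1 proves the two laws stated in the abstract. For a square channel, the exponent $n^{-1}\log N$ decays like $\log\rho/\rho$. For a fixed ratio $n/m<1$, it decays like $\exp(-(1+o(1))(1-n/m)^2\rho)$. The change occurs at $m-n\sim\gamma_cn$.
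- *Lower Bounds for General Branching.* Theorem 1 also covers branching on arbitrary linear inequalities in $x$, with any number of cutting planes in $x$.
- *Separation from Earlier Methods.* Theorem 2 shows that the exponential decay is lost if either ingredient of (ECSDR) is removed. With Proposition 3, it also proves an asymptotic advantage over SD in both cases observed in [1].

Our upper bounds follow [9] in counting the nodes whose bound does not exceed the optimal value. Our lower bounds start from the matrix $Z$ whose positive semidefiniteness is the tightness condition of [6]. We turn its negative subspaces into many nodes that cannot be pruned. For general branching we exhibit a bad convex combination inside a leaf, as in [11], [12]. We control that combination by an entropy inequality for conditioned product measures, of the kind used in [13].

The notation is as follows. $\|\cdot\|$ is the Euclidean or operator norm, $A\bullet B=\operatorname{Trace}(A^\dagger B)$, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-one vector. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line. They depend only on $M$ and on the fixed parameters $\gamma_{\max},\kappa,\delta$ introduced below. We write $f\asymp g$ for $cg\le f\le Cg$.

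## II. The Algorithm and the Asymptotic Regime

### A. The ECSDR-BB Algorithm

Put $\theta=\pi/M$, $d=2\sin\theta$, $G=H^\dagger H$, and $\mathcal C=\operatorname{conv}(\mathcal S)^n$.

**Lower Bound.** For a convex set $\mathcal K\subseteq\mathcal C$, let

$$
L(\mathcal K)=\inf\left\{F(x)+G\bullet W \;:\; x\in\mathcal K,\ W\succeq0,\ W_{ii}=1-|x_i|^2\ \ \forall i\right\}. \tag{1}
$$

A *node* is a product $\prod_i\mathcal A_i$ of nonempty subsets of $\mathcal S$, and its bound is $L(\prod_i\operatorname{conv}\mathcal A_i)$. The substitution $X=W+xx^\dagger$ shows that this is (ECSDR), up to normalization of the objective.

**Search.** The algorithm starts at the root $\mathcal S^n$. It rounds each relaxed solution and records the best feasible value $U$. It selects an active node with the smallest bound $L$ and stops if $U-L\le\epsilon$, or if no node is active. Otherwise it branches, and it discards any child whose bound is at least $U$.

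**Branching.** One set $\mathcal A_i$ is split into two nonempty parts. We allow any choice of the index and of the split, even one that depends on $x^*$. This includes the rule in [1]. We call the result an *ECSDR-BB tree* and denote its number of nodes by $N$.

Only two properties of these trees are needed:

- **(T1)** Every leaf has bound at least $\nu^*-\epsilon$.
- **(T2)** Every branched node has bound at most $\nu^*$.

Property (T1) follows from $U\ge\nu^*$. Property (T2) is clear if $U=\nu^*$ at the time of branching. If $U>\nu^*$, the leaf containing an optimal solution is still active and has bound at most $\nu^*$, so the selected node does too.

**Definition 1 (Convex Certificate).** A convex certificate is a family of convex sets $\mathcal K\subseteq\mathcal C$ that covers $\mathcal S^n$ and whose members all satisfy $L(\mathcal K)\ge\nu^*-\epsilon$. Its smallest possible size is denoted by $N_{\rm cvx}$.

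By (T1), $N_{\rm cvx}\le N$. The same inequality holds for trees that use general linear disjunctions and cutting planes in $x$.

### B. The Asymptotic Regime

Let $\rho=\sin^2\theta/\sigma^2$ and $\gamma=1-n/m$. Both may depend on $n$. Except in Proposition 3, we assume

$$
n\to\infty,\qquad \rho\to\infty,\qquad \rho=o(n),\qquad 0\le\gamma\le\gamma_{\max}<1,\qquad 0\le\epsilon\le1. \tag{A}
$$

Define

$$
\lambda_c=\frac{\cos\theta}{\sqrt{\pi\rho}},\qquad \gamma_c=2\sqrt{\lambda_c},\qquad a=\frac{\gamma+\sqrt{\gamma^2-\gamma_c^2}}{2}\quad(\text{for }\gamma\ge\gamma_c).
$$

Fix $\kappa\in(0,1)$. The channel is *subcritical* if $\gamma\le(1-\kappa)\gamma_c$ and *supercritical* if $\gamma\ge(1+\kappa)\gamma_c$. In the second case,

$$
\gamma/2\le a\le\gamma,\qquad a^2\rho\ge c\sqrt\rho\gg\log\rho. \tag{2}
$$

## III. Deterministic Bounds on the Number of Nodes

Replacing $H$ by $H\operatorname{Diag}(x^*)$, we assume from now on that $x^*=\mathbf 1$. Coordinate $i$ of a node is *restricted* if $\mathcal A_i\ne\mathcal S$, and *wrong* if $1\notin\mathcal A_i$.

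### A. Counting Nodes

**Lemma 1.**

(i) *If every branched node has at most $j$ wrong coordinates, where $0<j\le n$, then*
$$\log N\le\log(3Mn)+Mj\log(\mathrm en/j).$$

(ii) *Let $1\le j\le k$ be integers. If no leaf has both at most $k$ restricted and at most $j$ wrong coordinates, then $N\ge\binom kj\ge(k/j)^j$.*

*Proof.* At each split, call the part containing $1$ the main child. If neither part contains $1$, designate either one. A step to the other child is a *deviation*. A main step creates no new wrong coordinate, and after a deviation the split coordinate is wrong.

Each coordinate is split fewer than $M$ times along a path. In (i), the path to a branched node therefore has fewer than $Mn$ steps and at most $Mj$ deviations. The number of such paths is at most $Mn\sum_{l\le Mj}\binom{Mn}{l}\le Mn(\mathrm en/j)^{Mj}$. Since $N$ is one plus twice the number of branched nodes, (i) follows.

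In (ii), no path with at most $k$ steps and at most $j$ deviations ends at a leaf. Hence all $\binom kj$ paths with $k$ steps and $j$ deviations exist. ∎

### B. An Upper Bound on Wrong Coordinates

Define

$$
z=H^\dagger v,\qquad \zeta=\frac z{\sin\theta},\qquad D_i=\cos\theta\,|\operatorname{Im}\zeta_i|-\sin\theta\operatorname{Re}\zeta_i,\qquad Z=G-\operatorname{Diag}(D_i).
$$

This is the matrix in [6, Theorem 3.2]. Note that $|D_i|\le|\zeta_i|$. For $s=\exp(2\mathsf i\phi)\in\mathcal S\setminus\{1\}$, we have

$$
\frac{2\operatorname{Re}(\bar z_i(s-1))}{|s-1|^2}=\cot\phi\operatorname{Im}z_i-\operatorname{Re}z_i\le D_i. \tag{3}
$$

Equality holds at one of the two neighbors of $1$. We call that neighbor $s_i$, so that $|s_i-1|=d$.

Let $(x,W)$ be feasible in (1), and put $e=x-\mathbf 1$ and $E=W+ee^\dagger$. Then $E_{ii}=-2\operatorname{Re}e_i\in[0,4]$. Since $|s-1|^2=-2\operatorname{Re}(s-1)$ on $\mathcal S$, inequality (3) extends by linearity to $2\operatorname{Re}(\bar z_ie_i)\le D_iE_{ii}$. Therefore

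$$
\Phi(x,W):=F(x)+G\bullet W-F(\mathbf 1)=G\bullet E-2\operatorname{Re}(z^\dagger e)\ \ge\ Z\bullet E. \tag{4}
$$

Equality holds if every $x_i$ lies on the segment $[1,s_i]$.

**Lemma 2.** *Suppose that $Z+\operatorname{Diag}(q)\succeq\eta I$, where $q\ge0$ and $\eta>0$. Then every branched node has at most $4\|q\|_1/(\eta d^2)$ wrong coordinates.*

*Proof.* By (T2) and (4), an optimal relaxed solution at the node satisfies $0\ge\Phi\ge\eta\operatorname{Trace}E-4\|q\|_1$. Each wrong coordinate has $E_{ii}\ge d^2$. ∎

### C. Lower Bounds from Negative Subspaces

Write $\Sigma(t)=\sum_i(|\zeta_i|-t)_+$.

**Definition 2 (Descent Space).** Let $0<\eta\le1\le\Lambda$ and $\mu>0$. A subspace $V\subseteq\mathbb C^n$ with orthogonal projector $P$ is an $(\eta,\mu,\Lambda)$-descent space if $\max_iP_{ii}\le\mu$ and every $u\in V$ satisfies

$$
u^\dagger Zu\le-\eta\|u\|^2,\qquad \|Zu\|^2\le\Lambda\eta\|u\|^2,\qquad u_i=0\ \text{ whenever }|\zeta_i|>1.
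$$

Its *gain* is $\Gamma=d^2\eta^2\dim V/(192\mu)$.

The next result is proved in Appendix A.

**Proposition 1.** *Suppose that $\|G\|\le5$ and that $V$ is a descent space with gain $\Gamma$.*

(i) *Every node with at most $\frac12\dim V$ restricted and at most $j$ wrong coordinates has bound at most*
$$F(\mathbf 1)-\Gamma+24j+4\Sigma(1).$$

(ii) *Every cover of $\mathcal S^n$ by $N'$ convex subsets of $\mathcal C$ has a member $\mathcal K$ with*
$$L(\mathcal K)\le F(\mathbf 1)-\Gamma+88\Lambda\log N'.$$

## IV. Complexity on Gaussian Channels

### A. Probabilistic Estimates

The transmitted vector need not solve (ML), so we must compare $\nu^*$ with $F(\mathbf 1)$. Put $t_0=(1+\gamma_{\max})/2$ and $\Sigma_0=\Sigma(t_0)\ge\Sigma(1)$. The following lemma is proved in Appendix C.

**Lemma 3.** *Each of the following holds w.h.p.*

(i) *$\|G\|\le5$ and $\|v\|^2\asymp n/\rho$.*

(ii) *$\Sigma(t)\le\rho n\exp(-(1-o(1))t^2\rho)$, for any given deterministic sequence $t>0$.*

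(iii) *Every $x\in\mathcal C$ with $F(x)\le F(\mathbf 1)$ satisfies $\|x-\mathbf 1\|^2\le Cn/\rho$.*

(iv) *$\nu^*\ge F(\mathbf 1)-4\Sigma_0$.*

The threshold comes from the spectrum of $Z$. The numbers $D_i$ have mean about $\lambda_c$. For small $\gamma$, the spectrum of $G$ starts near $\gamma^2/4$. If $\gamma^2/4<\lambda_c$, the mean alone makes $Z$ negative on a large, delocalized subspace. If $\gamma^2/4>\lambda_c$, only the rare coordinates with $D_i$ above about $a$ create negative directions. Proposition 2, proved in Appendix D, makes this precise.

**Proposition 2.** *The following statements hold w.h.p.*

(i) *In the subcritical case, there is a descent space with $\Lambda=1$, $\dim V\asymp n/\sqrt\rho$, and $\Gamma\asymp n/\rho$.*

(ii) *In the supercritical case, fix $\delta\in(0,1)$ and put*
$$q_i=(|\zeta_i|-(1-\delta)a)_+,\qquad \mathcal J=\{i: D_i\ge(1+\delta)a,\ |\zeta_i|\le1\}.$$
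*Then $Z+\operatorname{Diag}(q)\succeq\rho^{-1}I$, and there is a $(\rho^{-1},1,36\rho)$-descent space of dimension at least $|\mathcal J|-1$.*

### B. The Phase Transition

**Theorem 1.** *Assume (A). With high probability, the following bounds hold simultaneously for all ECSDR-BB trees.*

(a) *In the subcritical case,*
$$
c\,\frac{n\log\rho}{\rho}\ \le\ \log N\ \le\ C\,\frac{n\log\rho}{\rho},\qquad \log N_{\rm cvx}\ge c\,\frac n\rho .
$$
*The upper bound holds for every $\gamma$ allowed by (A).*

(b) *In the supercritical case, for each fixed $\delta\in(0,1)$,*
$$
n\,\mathrm e^{-(1+\delta)a^2\rho}-1\ \le\ \log N_{\rm cvx}\ \le\ \log N\ \le\ n\,\mathrm e^{-(1-\delta)a^2\rho}+\log(3Mn).
$$

*Proof.* **Upper bound in (a).** By (T2) and $G\bullet W\ge0$, the relaxed solution at a branched node has $F(x)\le F(\mathbf 1)$. Each wrong coordinate has $|x_i-1|\ge d^2/2$. By Lemma 3(iii), there are at most $Cn/\rho$ of them. Lemma 1(i) gives the bound, because (A) implies

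$$
\log n=o(n\log\rho/\rho). \tag{5}
$$

**Lower bounds in (a).** Take $V$ from Proposition 2(i). Lemma 3(ii) gives $\Sigma_0+1=o(\Gamma)$. Set $j=\lfloor\Gamma/50\rfloor$ and $k=\lfloor\frac12\dim V\rfloor$. By Proposition 1(i) and Lemma 3(iv), a node with at most $k$ restricted and at most $j$ wrong coordinates has bound at most

$$\nu^*-\Gamma/2+8\Sigma_0<\nu^*-\epsilon.$$

By (T1), it is not a leaf. Since $j\asymp n/\rho$ and $k/j\asymp\sqrt\rho$, Lemma 1(ii) gives the bound on $N$.

For any descent space, Proposition 1(ii) and Lemma 3(iv) give

$$
\log N_{\rm cvx}\ge\frac{\Gamma-4\Sigma_0-1}{88\Lambda}. \tag{6}
$$

This proves the remaining claim in (a).

**Upper bound in (b).** Apply Proposition 2(ii) with $\delta/3$. By Lemmas 2 and 3(ii) and by (2), the number of wrong coordinates at a branched node is at most

$$
C\rho^2n\exp\!\big(-(1-o(1))(1-\delta/3)^2a^2\rho\big)\le j:=n\exp\!\big(-(1-2\delta/3)a^2\rho\big).
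$$

Again by (2), $Mj\log(\mathrm en/j)\le Mj(1+\rho)\le n\exp(-(1-\delta)a^2\rho)$. Now use Lemma 1(i).

**Lower bound in (b).** Put $k_\delta=n\exp(-(1+\delta)a^2\rho)$. Decreasing $\delta$ strengthens the claim, so assume $(1+\delta)\gamma_{\max}^2<t_0^2$. We may also assume $k_\delta\ge1$, since the claim is otherwise trivial. Lemma 3(ii) gives $\Sigma_0\le k_\delta$.

Apply Proposition 2(ii) with $\delta/3$. Given $v$, the $\zeta_i$ are independent $\mathcal{CN}(0,1/\rho')$ variables, with $\rho'=(1+o(1))\rho$ w.h.p. (Appendix B). Moreover,

$$D_i\ge\cos\theta\operatorname{Im}\zeta_i-\sin\theta\operatorname{Re}\zeta_i\sim\mathcal N(0,1/(2\rho')).$$

Thus $|\mathcal J|$ is binomial with mean at least

$$
n\exp\!\big(-(1+o(1))(1+\delta/3)^2a^2\rho\big)-n\exp(-\rho')\ \ge\ 2\rho^4k_\delta .
$$

It follows that $|\mathcal J|\ge\rho^4k_\delta$ w.h.p., and so $\Gamma\ge c\rho^2k_\delta$. Since $\Lambda=36\rho$, inequality (6) yields $\log N_{\rm cvx}\ge k_\delta$. ∎

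**Corollary 1.** *Fix $\gamma\in(0,1)$ and $\xi>0$, and let $\rho=\xi\log n$. If $\xi>\gamma^{-2}$, then $N=O(n)$ w.h.p. If $\xi<\gamma^{-2}$, then w.h.p. both $N$ and $N_{\rm cvx}$ equal*
$$\exp\big(n^{1-\xi\gamma^2+o(1)}\big).$$

*Proof.* Here $a\to\gamma$. Apply Theorem 1(b) with $\delta$ arbitrarily small. ∎

We add three remarks.

First, the transmitted vector solves (ML) w.h.p. as soon as $\xi>1$. Indeed, the proof of Lemma 3(iv) works for any fixed $t_0\in[1/2,1)$, and $\Sigma(t_0)=0$ w.h.p. if $t_0^2\xi>1$. For $1<\xi<\gamma^{-2}$, the transmitted vector is therefore optimal, yet every convex certificate of this fact has stretched exponential size.

Second, for $m=n$, Theorem 1(a) and (5) show that the tree is superpolynomial throughout (A). The proof of Lemma 3(iii) does not use $\rho=o(n)$, so Lemma 1(i) gives a polynomial tree once $\rho\ge cn$. Polynomial size thus sets in at SNR of order $n$ on square channels, compared with order $\log n$ for any fixed $\gamma>0$.

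Third, $\rho$ may grow arbitrarily slowly in (A). A diagonal argument then covers fixed SNR. Given $\gamma,\delta\in(0,1)$ and any sufficiently large fixed $\rho$, the bounds in (b) hold with probability at least $1-\delta$ for all large $n$.

## V. Comparison with Weaker Relaxations and with SD

We consider two weakenings of (1).

- The *polygon bound* omits the term $G\bullet W$.
- The *conventional SDR bound* replaces $\operatorname{conv}\mathcal S$ by the unit disk at every unrestricted coordinate.

For SD we fix the order of the coordinates. A node assigns symbols to the first $k$ coordinates, and its bound is the minimum of $F$ over complex values of the others. Let $N_{\rm SD}$ be the number of nodes with bound less than $\nu^*$. An exact SD visits all of them, whatever its radius schedule.

**Theorem 2.** *Assume (A). The following statements hold w.h.p.*

(i) *Every tree satisfying (T1) for the polygon bound, or for the conventional SDR bound, has at least $\exp(cn\log\rho/\rho)$ nodes.*

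(ii) *We have*
$$\log N_{\rm SD}\ge c\max\left\{\frac{n\log\rho}{\rho},\ \frac n{\gamma\rho+\sqrt\rho}\right\}.$$

(iii) *Every ECSDR-BB tree satisfies $\log N=o(\log N_{\rm SD})$.*

The proof is in Appendix E. Part (ii) is a high-probability bound of the kind obtained in expectation in [3], and we include it to derive (iii). For $m=n$, it gives SD an exponent of at least $c/\sqrt\rho$, against order $\log\rho/\rho$ for ECSDR-BB.

The separation also holds at low SNR, where SD is known to lose its ability to prune [14].

**Proposition 3.** *Replace $\rho\to\infty$ by $\rho\to0$ in (A). Then w.h.p. every ECSDR-BB tree has $\log N=o(n)$, whereas $\log N_{\rm SD}=(1+o(1))\,n\log M$.*

The proof is in Appendix F.

## VI. Conclusions

On Gaussian channels, the size of the ECSDR-BB tree is governed by the negative subspaces of one Hermitian matrix. It changes sharply at $\gamma_cn$ excess receive antennas, and the branching rule affects neither the threshold nor the laws on its two sides. The results are asymptotic. They leave open the leading constant in Theorem 1(a), the window $\gamma\sim\gamma_c$, and whether general disjunctions can actually save the factor $\log\rho$.

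## Appendix A: Proof of Proposition 1

Put $\tau=\eta d^2/(48\mu)$, so that $\Gamma=\eta\tau\dim V/4$.

**Proof of (i).** Let $\mathcal R$ be the set of restricted coordinates. Let $P'$ be the projector onto $\{u\in V:u_{\mathcal R}=0\}$. Its rank $k'$ is at least $\frac12\dim V$, and $P'\preceq P$. Set $W=\tau P'$.

Since $W_{ii}\le\tau\mu\le d^2/4$, there are $t_i\in[0,1/2]$ with $d^2t_i(1-t_i)=W_{ii}$. Put $e_i'=t_i(s_i-1)$. Then $1-|1+e_i'|^2=W_{ii}$ and $|e_i'|\le2W_{ii}/d$. Hence

$$
\|e'\|^2\le\frac4{d^2}\,\tau\mu\cdot\tau k'=\frac{\eta\tau k'}{12}. \tag{7}
$$

Both $W_{ii}$ and $e_i'$ vanish if $i\in\mathcal R$ or $|\zeta_i|>1$.

For each wrong coordinate choose $e_i''\in\mathcal A_i-1$, and put $e_i''=0$ elsewhere. Then $x=\mathbf 1+e'+e''$ and $W$ are feasible at the node. The vectors $e'$ and $e''$ have disjoint supports, and

$$
\|e''\|^2\le4j,\qquad 2|z^\dagger e''|\le4j+4\Sigma(1). \tag{8}
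$$

The equality case of (3) gives $2\operatorname{Re}(z^\dagger e')=\sum_iD_i(W_{ii}+|e_i'|^2)$. Therefore

$$
\begin{aligned}
\Phi(x,W)&=Z\bullet W+\|H(e'+e'')\|^2-\sum_iD_i|e_i'|^2-2\operatorname{Re}(z^\dagger e'')\\
&\le-\eta\tau k'+6\|e'\|^2+5\|e''\|^2+2|z^\dagger e''| .
\end{aligned} \tag{9}
$$

By (7) and (8), this is at most $-\eta\tau k'/2+24j+4\Sigma(1)$. Since $\eta\tau k'/2\ge\Gamma$, part (i) follows.

**Proof of (ii).** Make the same construction at the root, where $P'=P$ and $e''=0$. Put $Y=\sqrt\tau P$ and $T=[Y,\ e']$. By (9) and the equality case of (4),

$$\operatorname{Trace}(T^\dagger ZT)\le-2\Gamma.$$

A vector $u$ supported on $\{i:|\zeta_i|\le1\}$ satisfies $\|Zu\|\le6\|u\|$. Together with (7) and Definition 2, this gives

$$
\|ZT\|_F^2\le4\Lambda\Gamma+12\Gamma\le16\Lambda\Gamma .
$$

Draw a point of $\mathcal S^n$ with independent coordinates, equal to $s_i$ with probability $t_i$ and to $1$ otherwise. Some member $\mathcal K$ of the cover contains it with probability at least $1/N'$. Condition on this event, and let $t_i'$ be the new probability of $s_i$. By convexity, the conditional mean $x'$, with $x_i'=1+t_i'(s_i-1)$, lies in $\mathcal K$. If $t_i=0$, then $t_i'=0$.

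Write $t_i=\sin^2\phi_i$ and $t_i'=\sin^2\phi_i'$, with angles in $[0,\pi/2]$. The conditioned law has relative entropy at most $\log N'$ with respect to the original law. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Hence

$$
\log N'\ge\sum_i\mathrm{KL}(t_i'\,\|\,t_i)\ge-\sum_i\log\cos^2(\phi_i-\phi_i')\ge\sum_i\sin^2(\phi_i-\phi_i'). \tag{10}
$$

The middle step is Jensen's inequality, together with the identity $\sqrt{t_it_i'}+\sqrt{(1-t_i)(1-t_i')}=\cos(\phi_i-\phi_i')$.

Row $i$ of $Y$ has norm $\frac d2\sin2\phi_i$. Rescale it to have norm $\frac d2\sin2\phi_i'$, and call the resulting matrix $Y'$. Then $(x',Y'Y'^\dagger)$ is feasible in (1).

Let $\Delta=[Y',\ x'-\mathbf 1]-T$. Its $i$-th row has squared norm

$$
\frac{d^2}4\left[(\sin2\phi_i'-\sin2\phi_i)^2+(\cos2\phi_i'-\cos2\phi_i)^2\right]=d^2\sin^2(\phi_i-\phi_i'),
$$

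and it vanishes if $|\zeta_i|>1$. By (10), $\|\Delta\|_F^2\le4\log N'$. The equality case of (4) now gives

$$
\begin{aligned}
\Phi(x',Y'Y'^\dagger)&=\operatorname{Trace}\big((T+\Delta)^\dagger Z(T+\Delta)\big)\\
&\le-2\Gamma+8\sqrt{\Lambda\Gamma}\,\|\Delta\|_F+6\|\Delta\|_F^2\\
&\le-\Gamma+22\Lambda\|\Delta\|_F^2\le-\Gamma+88\Lambda\log N'.\qquad∎
\end{aligned}
$$

## Appendix B: Gaussian Preliminaries

**Decoupling.** Rotate $\mathbb C^m$ by a unitary matrix, depending only on $v$, that sends $v$ to $\|v\|$ times the first basis vector. Let $h^\dagger$ be the first row of the rotated channel, and let $H_0$ consist of the other $m-1$ rows. Then $v,h,H_0$ are independent, and

$$
z=\|v\|h,\qquad G=G_0+hh^\dagger,\qquad G_0=H_0^\dagger H_0 .
$$

Given $v$, the $\zeta_i$ are independent $\mathcal{CN}(0,1/\rho')$ variables, where $\rho'=m\sin^2\theta/\|v\|^2$. We condition on a value of $v$ with $|\rho'/\rho-1|\le n^{-1/4}$, which holds w.h.p.

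Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G_0$. Its eigenvector matrix can be taken Haar distributed and independent of the eigenvalues and of $\zeta$. Let $V_k$ be the span of the first $k$ eigenvectors, and let $P_k$ be its projector.

**Standard estimates.** We use three consequences of concentration of measure and nets; see [15, Chapters 4, 5, and 10].

- **(G1)** For each fixed $t<1$, there is $\alpha_0>0$ such that w.h.p. $\|Hu\|^2\ge t\|u\|^2$ for all $u$ with at most $\alpha_0n$ nonzero entries.
- **(G2)** For a fixed unit vector $u$, we have $\|P_ku\|^2\le2k/n$ with probability at least $1-2\exp(-ck)$.
- **(G3)** Let $A$ be a fixed Hermitian matrix, and let $V$ be a uniformly random $k$-dimensional subspace. With probability at least $1-2\exp(-k)$, every unit vector $u\in V$ satisfies
$$|u^\dagger Au-n^{-1}\operatorname{Trace}A|\le C\|A\|\sqrt{k/n}.$$
The same holds for a fixed subspace and a Haar conjugate of $A$.

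For (G3), apply concentration on the sphere to the $2\|A\|$-Lipschitz function $u^\dagger Au$. Then take a union bound over a $1/4$-net with at most $9^{2k}$ points.

We also need spectral estimates that retain their relative accuracy as $\gamma\to0$.

**Lemma 4.** *Each of the following holds w.h.p.*

(i) *If $\gamma\ge cn^{-1/4}$, then $\lambda_1\ge(1-o(1))\gamma^2/4$.*

(ii) *For any $\gamma$ and any given $k\in[n^{3/4},n/2]$, we have $\lambda_{k+1}\ge c(k/n)^2$.*

(iii) *In the supercritical case, $n^{-1}\sum_j(\lambda_j-\lambda_c)^{-1}=(1+o(1))/a$.*

(iv) *In the subcritical case, $\lambda_k\le(1-\kappa)\lambda_c$ for $k=\lfloor n/\sqrt\rho\rfloor$.*

*Proof.* We use the bidiagonal model [16] and compare it with Laguerre zeros, as in [17]. The spectrum of $G_0$ has the law of the spectrum of $B^{\mathsf T}B$, where $B$ is an $n\times n$ upper bidiagonal matrix with independent nonnegative entries. Here $mB_{ii}^2$ and $mB_{i,i+1}^2$ are unit-scale Gamma variables with shapes $m-i$ and $n-i$; shape zero means the value zero.

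Let $\bar B$ be the bidiagonal matrix with $\bar B_{ii}=\sqrt{(m-i)/m}$ and $\bar B_{i,i+1}=\sqrt{(n-i)/m}$. Let $\bar\lambda_j$ be its squared singular values, in increasing order. Concentration of Gaussian norms and Weyl's inequality give, w.h.p.,

$$
\max_j\left|\sqrt{\lambda_j}-\sqrt{\bar\lambda_j}\right|\le\|B-\bar B\|\le C\sqrt{\log n/n}=o(n^{-1/4}). \tag{11}
$$

*Parts (i)–(iii).* Suppose $m>n$, and put $\alpha=m-n-1$. When indexed by $l=n-i$, the tridiagonal matrix $m\bar B\bar B^{\mathsf T}$ has diagonal entries $2l+\alpha+1$ and off-diagonal entries $\sqrt{l(l+\alpha)}$. Thus the numbers $m\bar\lambda_j$ are the zeros of the Laguerre polynomial $y=L_n^{(\alpha)}$, which satisfies

$$ty''(t)+(\gamma m-t)y'(t)+ny(t)=0.$$

For $0\le\lambda<\bar\lambda_1$, put $g(\lambda)=n^{-1}\sum_j(\bar\lambda_j-\lambda)^{-1}$ and $b=1/g$. Substituting $-y'(m\lambda)/y(m\lambda)=(1-\gamma)g(\lambda)$ into the differential equation gives

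$$
b(\gamma-b)=\lambda(b+1-\gamma)-\lambda b^2g'/m. \tag{12}
$$

The function $b$ decreases continuously from $b(0)=\gamma$ to $0$. At the point where $b=\gamma/2$, equation (12) and $g'>0$ force $\lambda>\gamma^2/4$. Hence $\bar\lambda_1>\gamma^2/4$, and $b>\gamma/2$ on $[0,\gamma^2/4]$. With (11), this proves (i).

For (ii), delete $k$ columns of $H_0$. This replaces $\gamma$ by a number at least $k/m$. Apply (i) to the smaller matrix and use Cauchy interlacing.

For (iii), take $\lambda=\lambda_c$. Then $\lambda_cg'\le\lambda_cg/(\bar\lambda_1-\lambda_c)\le Cg$, so (12) becomes

$$
b(\gamma-b)=\lambda_c+O(\gamma\lambda_c+\gamma/m)=\lambda_c+o(\gamma^2).
$$

Since $b>\gamma/2$, we obtain $b=(1+o(1))a$. Also $\bar\lambda_j-\lambda_c\ge c\bar\lambda_j$. Thus (11) gives $\lambda_j-\lambda_c=(1+o(1))(\bar\lambda_j-\lambda_c)$ uniformly in $j$, which proves (iii).

*Part (iv).* Put $\ell=\lceil\rho^{3/8}\rceil$, and divide the first $k\ell=o(n)$ indices into $k$ consecutive blocks of length $\ell$. Consider the $k$-dimensional space of vectors $u_i=(-1)^iw_i$, where $w_i$ is a constant multiple of $\sin(\pi i/\ell)$ on each block and is zero outside the blocks. These vectors satisfy

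$$\sum_i|w_{i+1}-w_i|^2\le(\pi/\ell)^2\|u\|^2.$$

Since $\gamma\to0$, for $i\le k\ell$ we have

$$
\bar B_{ii}-\bar B_{i,i+1}=\frac{\gamma}{\bar B_{ii}+\bar B_{i,i+1}}=(1+o(1))\frac\gamma2 .
$$

Consequently,

$$\|\bar Bu\|\le\big((1+o(1))\gamma/2+\pi/\ell\big)\|u\|\le(1-\kappa+o(1))\sqrt{\lambda_c}\,\|u\|.$$

The min-max principle and (11) give $\lambda_k\le(1-\kappa+o(1))^2\lambda_c$, which proves (iv). ∎

## Appendix C: Proof of Lemma 3

Part (i) follows from the standard estimates $\|H\|\le2+o(1)$ and $\|v\|^2=(1+o(1))m\sigma^2$.

Part (ii) follows from Markov's inequality and

$$\mathbb E(|\zeta_i|-t)_+=\int_t^\infty\exp(-\rho's^2)\,ds\le\exp(-\rho't^2).$$

For (iii), we first show that w.h.p.

$$
\|e\|\le C\|He\|\qquad\text{for all }e\in\mathcal C-\mathbf 1. \tag{13}
$$

Take $\alpha_0$ from (G1) with $t=t_0\ge1/2$. Let $e^0$ retain the $k_0=\lfloor\alpha_0n\rfloor$ entries of $e$ of largest modulus. Then $\|e-e^0\|\le\|e\|_1/\sqrt{k_0}$, so

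$$
\|e\|\le2\|He^0\|+\|e-e^0\|\le2\|He\|+C\|e\|_1/\sqrt n. \tag{14}
$$

The inequality $|e_i|\sin\theta\le-\operatorname{Re}e_i$ holds on $\mathcal S-1$, and hence on its convex hull. Thus $\|e\|_1\le C|\mathbf 1^\dagger e|$.

Fix a small $\beta>0$ and let $k=\lfloor\beta n\rfloor$. By (G2), Lemma 4(ii), and $G\succeq G_0$,

$$
\frac{|\mathbf 1^\dagger e|}{\sqrt n}\le\frac{\|P_k\mathbf 1\|}{\sqrt n}\|e\|+\|(I-P_k)e\|\le\sqrt{2\beta}\,\|e\|+\frac C\beta\|He\|.
$$

Insert this in (14). For a small enough constant $\beta$, the term containing $\|e\|$ can be moved to the left, which proves (13).

If $F(\mathbf 1+e)\le F(\mathbf 1)$, then $\|He-v\|\le\|v\|$, so $\|He\|\le2\|v\|$. Part (iii) now follows from (13) and (i).

For (iv), let $\mathbf 1+e$ solve (ML). By (iii), $e$ has at most $Cn/\rho=o(n)$ nonzero entries. Thus (G1) and (3) give

$$
\nu^*-F(\mathbf 1)\ge\sum_i(t_0-D_i)|e_i|^2\ge-4\Sigma_0.\qquad∎
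$$

## Appendix D: Proof of Proposition 2

**Averaging the small diagonal entries.** Put $K=\sqrt{2\log\rho}$ and $\mathcal O=\{i:|\zeta_i|>K/\sqrt\rho\}$. Since $\mathbb E|\mathcal O|=n\rho^{-2+o(1)}$, we have $|\mathcal O|\le n/\rho$ w.h.p.

Let $D^\flat$ be the diagonal matrix with entries $D_i$ outside $\mathcal O$ and zero on $\mathcal O$. Put $\Xi=D^\flat-\lambda_cI$, so that $\|\Xi\|\le CK/\sqrt\rho$. We have $\mathbb ED_i=\cos\theta/\sqrt{\pi\rho'}$, and the truncation changes this mean by $o(\lambda_c)$. Chebyshev's inequality therefore gives $n^{-1}\operatorname{Trace}\Xi=o(\lambda_c)$ w.h.p.

We claim that w.h.p., uniformly in $u\in\mathbb C^n$,

$$
|u^\dagger\Xi u|\le o(1)\,Q(u),\qquad Q(u):=u^\dagger(G_0+\lambda_cI)u. \tag{15}
$$

Take $k=\lceil n\rho^{-1/8}\rceil$, and write $u_1=P_ku$ and $u_2=u-u_1$. By (G3),

$$
|u_1^\dagger\Xi u_1|\le\big(o(\lambda_c)+CK\rho^{-1/2-1/16}\big)\|u\|^2\le o(1)\,Q(u).
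$$

We have $\|u\|^2\le C\rho^{1/2}Q(u)$. Lemma 4(ii) gives $\|u_2\|^2\le C\rho^{1/4}Q(u)$. Hence

$$
|u^\dagger\Xi u-u_1^\dagger\Xi u_1|\le2\|\Xi\|\,\|u\|\,\|u_2\|\le CK\rho^{-1/8}Q(u),
$$

and (15) follows.

**Proof of (i).** Now let $k=\lfloor n/\sqrt\rho\rfloor$ and

$$V=\{u\in V_k: u_{\mathcal O}=0,\ h^\dagger u=0\}.$$

Then $k\ge\dim V\ge k-n/\rho-1\ge k/2$. Since $k\ge\sqrt n$ for large $n$, estimate (G2) and a union bound give $(P_k)_{ii}\le\mu:=2k/n$ for all $i$. The projector onto $V$ obeys the same bound.

For $u\in V$ we have $Zu=(G_0-D^\flat)u$. With $\eta=\kappa\lambda_c/2$, Lemma 4(iv) and (15) imply

$$
u^\dagger Zu\le-\eta\|u\|^2,\qquad \|Zu\|^2\le(\lambda_c+K/\sqrt\rho)^2\|u\|^2\le\eta\|u\|^2 .
$$

Every index with $|\zeta_i|>1$ belongs to $\mathcal O$. Thus $V$ is an $(\eta,\mu,1)$-descent space, and $\Gamma\asymp\eta^2n\asymp n/\rho$.

**Proof of (ii).** Put $A=G_0-\lambda_cI$. By Lemma 4(i), $A\succeq c\gamma^2I$. Hence $G_0+\lambda_cI\preceq CA$, and (15) gives

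$$
(1-o(1))A\preceq G_0-D^\flat\preceq(1+o(1))A. \tag{16}
$$

Let $R=A^{-1}$. Enlarge $\mathcal O$, independently of $G_0$, to a set of $\lceil n/\rho\rceil$ indices. Apply (G3) to $R$ and the corresponding coordinate subspace. The error is at most $C\gamma^{-2}\rho^{-1/2}=o(1/a)$. By Lemma 4(iii), all eigenvalues of the principal submatrix $R_{\mathcal O\mathcal O}$ are therefore $(1+o(1))/a$. The Schur complement formula gives, uniformly in $w$,

$$
\min\{u^\dagger Au:u_{\mathcal O}=w\}=w^\dagger(R_{\mathcal O\mathcal O})^{-1}w=(1+o(1))\,a\|w\|^2. \tag{17}
$$

The minimizer depends linearly and injectively on $w$.

For $i\in\mathcal O$ we have $D_i-q_i\le(1-\delta)a$. By (16), (17), and $G\succeq G_0$, every $u$ satisfies

$$
\begin{aligned}
u^\dagger(Z+\operatorname{Diag}(q))u&\ge(1-o(1))\,u^\dagger Au-(1-\delta)a\|u_{\mathcal O}\|^2\\
&\ge\frac\delta2\,u^\dagger Au\ge\rho^{-1}\|u\|^2 .
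\end{aligned}
$$

The last step uses $\gamma^2\ge c/\sqrt\rho$. This proves the first assertion.

Next, $\mathcal J\subseteq\mathcal O$, because $a\gg K/\sqrt\rho$. Let $V$ consist of the minimizers $u$ in (17) for which $w$ is supported on $\mathcal J$ and $h^\dagger u=0$. Then $\dim V\ge|\mathcal J|-1$, and each $u\in V$ satisfies

$$
u^\dagger Zu\le(1+o(1))\,u^\dagger Au-(1+\delta)a\|w\|^2\le-\frac\delta2\,u^\dagger Au\le-\rho^{-1}\|u\|^2 .
$$

Such a vector vanishes on $\mathcal O\setminus\mathcal J$, which contains every $i$ with $|\zeta_i|>1$. Hence $\|Zu\|\le6\|u\|$, and $V$ is a $(\rho^{-1},1,36\rho)$-descent space. ∎

## Appendix E: Proof of Theorem 2

**Proof of (i).** Put $k=\lfloor n/\sqrt\rho\rfloor$. Consider a node with at most $j$ wrong coordinates whose restricted set $\mathcal R$ has size at most $k$. Since $\|z\|^2\le5\|v\|^2\le Cn/\rho$, we have

$$\|z\|_1\le Cn/\sqrt\rho,\qquad \sum_{i\in\mathcal R}|z_i|\le\sqrt k\,\|z\|=o(n/\sqrt\rho).$$

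Apply the law of large numbers to the sums of $D_i$ and $|\operatorname{Im}z_i|$ over all $i$. It follows that, uniformly in $\mathcal R$,

$$
\sum_{i\notin\mathcal R}D_i\ge cn/\sqrt\rho,\qquad \sum_{i\notin\mathcal R}|\operatorname{Im}z_i|\ge cn/\sqrt\rho .
$$

Let $t>0$ be small. For $i\notin\mathcal R$, take $e_i'=t(s_i-1)$ for the polygon bound. For the conventional SDR bound, take $e_i'=\exp(\pm\mathsf it)-1$, with the sign of $\operatorname{Im}z_i$. Put $e'_{\mathcal R}=0$. In both cases,

$$\|e'\|^2\le4nt^2,\qquad 2\operatorname{Re}(z^\dagger e')\ge ctn/\sqrt\rho.$$

Choose $e''$ as in Appendix A. The point $x=\mathbf 1+e'+e''$ is feasible, with $W=0$ in the conventional SDR case. By (8),

$$
F(x)-F(\mathbf 1)\le20nt^2-ctn/\sqrt\rho+24j+4\Sigma_0 .
$$

Take $t$ to be a small constant times $\rho^{-1/2}$, and then $j$ to be the integer part of a small constant times $n/\rho$. Lemma 3(ii) and (iv) give $F(x)<\nu^*-\epsilon$. Lemma 1(ii) completes the proof of (i).

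**Proof of (ii).** The SD bound is at most the polygon bound. The argument above therefore supplies at least $\binom kj$ assignments of the first $k$ coordinates that are counted by $N_{\rm SD}$. This gives the first term of the maximum.

For the second term, take $k=\lfloor c_1n/(\gamma\rho+\sqrt\rho)\rfloor$ with $c_1\in(0,1)$. Then $k\to\infty$ and $k=o(n)$. Let $H_1$ consist of the first $k$ columns of $H$. Let $\Pi$ project onto the orthogonal complement of the other columns. It has rank $m-n+k$ and is independent of $(H_1,v)$.

The assignment $\mathbf 1+e\in\mathcal S^k$ has bound $\|\Pi(v-H_1e)\|^2$. With high probability, for all such $e$,

$$
\|\Pi v\|^2\le(\gamma_{\max}+o(1))\|v\|^2,\qquad \|\Pi H_1e\|^2\le5\Big(\gamma+\frac km\Big)\cdot4k\le\frac{40c_1n}\rho .
$$

By Lemma 3, $\nu^*=(1-o(1))\|v\|^2\asymp n/\rho$. If $c_1$ is small enough, all $M^k$ assignments have bound less than $\nu^*$.

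**Proof of (iii).** If $\gamma\le2\gamma_c$, part (ii) gives $\log N_{\rm SD}\ge cn\rho^{-3/4}$, while $\log N\le Cn\log\rho/\rho$. If $\gamma>2\gamma_c$, then Theorem 1(b), (2), and (5) give $\log N=o(n\log\rho/\rho)$. In both cases the claim follows from (ii). ∎

## Appendix F: Proof of Proposition 3

Here $\sigma\to\infty$. The bound $\|G\|\le5$ and the decoupling in Appendix B remain valid. For $x\in\mathcal C$,

$$
F(x)=\|v\|^2-2\operatorname{Re}\big(z^\dagger(x-\mathbf 1)\big)+\|H(x-\mathbf 1)\|^2,\qquad \|H(x-\mathbf 1)\|^2\le20n .
$$

Let $x_i^\circ$ maximize $\operatorname{Re}(\bar z_is)$ over $s\in\mathcal S$. Let $g_i$ be its margin over the second-best symbol. The variables $\sqrt m\,g_i/\|v\|$ are independent and almost surely positive, and their common law depends only on $M$. Thus w.h.p. only $o(n)$ indices have $g_i\le\sqrt\sigma$.

At a branched node, the relaxed solution satisfies $F(x)\le\nu^*\le F(x^\circ)$. Hence

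$$\sum_{i:\,x_i^\circ\notin\mathcal A_i}g_i\le10n.$$

At most $o(n)+10n/\sqrt\sigma=o(n)$ coordinates therefore exclude $x_i^\circ$. Lemma 1(i), with $x^\circ$ in place of $\mathbf 1$, gives $\log N=o(n)$.

For SD, fix $\delta\in(0,1)$, take $k=\lfloor(1-\delta)n\rfloor$, and define $\Pi$ as in Appendix E. With high probability, $\|\Pi v\|\le(1-c)\|v\|$ and $\|v\|^2\gg n$. Every node at depth $k$ then has bound at most

$$\big((1-c)\|v\|+\sqrt{20n}\big)^2<\big(\|v\|-\sqrt{20n}\big)^2\le\nu^*.$$

Thus $M^k\le N_{\rm SD}\le M^{n+1}$. Since $\delta$ is arbitrary, the claim follows. ∎

## References

[1] C. Lu, Y.-F. Liu, and J. Zhou, "An enhanced SDR based global algorithm for nonconvex complex quadratic programs with signal processing applications," *IEEE Open J. Signal Process.*, vol. 1, 2020. arXiv:1902.04287.

[2] B. Hassibi and H. Vikalo, "On the sphere-decoding algorithm I. Expected complexity," *IEEE Trans. Signal Process.*, vol. 53, no. 8, 2005.

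[3] J. Jaldén and B. Ottersten, "On the complexity of sphere decoding in digital communications," *IEEE Trans. Signal Process.*, vol. 53, no. 4, 2005.

[4] M. Stojnic, H. Vikalo, and B. Hassibi, "Speeding up the sphere decoder with $H^\infty$ and SDP inspired lower bounds," *IEEE Trans. Signal Process.*, vol. 56, no. 2, 2008.

[5] C. Lu, Y.-F. Liu, W.-Q. Zhang, and S. Zhang, "Tightness of a new and enhanced semidefinite relaxation for MIMO detection," *SIAM J. Optim.*, vol. 29, no. 1, 2019.

[6] R. Jiang, Y.-F. Liu, C. Bao, and B. Jiang, "Tightness and equivalence of semidefinite relaxations for MIMO detection," arXiv:2102.04586, 2021.

[7] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 3, 2020.

[8] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

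[9] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," in *Proc. SODA*, 2021. arXiv:2007.15192.

[10] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," *Math. Program.*, vol. 197, 2023.

[11] D. Dadush and S. Tiwari, "On the complexity of branching proofs," in *Proc. Comput. Complexity Conf.*, 2020.

[12] S. S. Dey, Y. Dubey, and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," *Math. Program.*, vol. 198, 2023.

[13] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, no. 3, 1984.

[14] C. Studer, D. Seethaler, and H. Bölcskei, "Finite lattice-size effects in MIMO detection," arXiv:0811.4339, 2008.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] I. Dumitriu and A. Edelman, "Matrix models for beta ensembles," *J. Math. Phys.*, vol. 43, no. 11, 2002.

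[17] H. Dette and L. A. Imhof, "Uniform approximation of eigenvalues in Laguerre and Hermite β-ensembles by roots of orthogonal polynomials," *Trans. Amer. Math. Soc.*, vol. 359, no. 10, 2007.
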